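# On the Sharp Price of Continuity for Convex Multiobjective Optimization Problems with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cardinality constraint $\|x\|_0\le\alpha$ can break the Pareto set of a convex multiobjective problem into many pieces. We determine by what factor $\alpha$ must be enlarged, in the worst case, to replace these pieces by one continuous family without loss in any objective. For $r$ smooth strongly convex objectives with condition number at most $\kappa$, the factor is
$$\frac{\kappa r}{\kappa+r-1}.$$
In the absence of further constraints, we construct a continuous map on the simplex of weights whose values have at most $\kappa r\alpha/(\kappa+r-1)+r+1$ nonzero components. None of these values is strictly dominated by an $\alpha$-sparse point, and every $\alpha$-sparse point is weakly dominated by one of them. Sign constraints and symmetric bounds cost nothing, and each other linear constraint costs at most one component. A topological argument shows that the factor is optimal for all $\kappa$ and $r$, already for least-squares objectives.

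Under linear constraints, we also prove that every $k$-sphere in an $\alpha$-sparse strict lower level set contracts once the cardinality bound reaches $2\kappa\alpha/(\kappa+1)$ plus a term independent of $\alpha$ and of the number of variables. This factor is optimal for $k=0$. Finally, we give separable quadratic objectives for which a continuous family needs at most four nonzero components, but needs all of them if its members must be CaC-M-stationary.

**Keywords:** Multiobjective optimization, Cardinality constraints, Continuous selections, Lower level sets, Condition number, Stationarity.

**AMS Subject Classification:** 90C29, 90C26, 90C31, 54C65

## 1 Introduction

Garmanjani, Krulikovski and Ramos [11] developed stationarity conditions and constraint qualifications for Multiobjective Programs with Cardinality Constraints (MOPCaC), using the continuous reformulation of [4]. Their conditions examine one solution at a time. A multiobjective problem, however, has a family of solutions, and a decision maker moves through it as preferences change. This paper concerns that family as a whole.

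Without a cardinality constraint, the Pareto set of $r$ smooth strongly convex objectives is a continuous image of the simplex of weights, and each face of the simplex is mapped onto the Pareto set of a subproblem [12, 22]. Continuous dependence of this kind underlies continuation methods [13]. A cardinality constraint destroys it, because the optimal support jumps. This is familiar in portfolio selection [5], and algorithms for MOPCaC accordingly treat each support separately [18]. We ask how many additional nonzero components restore continuity with no loss in any objective.

For objectives with condition number at most $\kappa$, the answer is given by the numbers
$$c_N=\frac{\kappa N}{\kappa+N-1}.$$
Suppose, for simplicity, that the objectives are strongly convex and that there are no other constraints. Theorem 4.1 gives a continuous family, at least as good as the entire $\alpha$-sparse Pareto front, whose members have at most $\lfloor c_r\alpha\rfloor+r+1$ nonzero components. It also covers the Pareto optimal solutions that minimize no weighted sum.

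Theorem 5.1 shows that $\lceil c_r\alpha\rceil$ components can be necessary if the family must match the optimal weighted sums. It also shows that $\lceil c_r(\alpha-r)\rceil$ components can be necessary when no scalarization is prescribed. Note that $c_1=1$, that $c_2<2$, and that $c_r$ tends to $r$ as $\kappa\to\infty$ and to $\kappa$ as $r\to\infty$. The constant $c_2$ also governs the connectivity of lower level sets (Theorem 4.2).

The closest earlier results concern a single objective. Lämmel and Shikhman [17] describe how lower level sets change at M-stationary points when $\alpha$ is fixed. Gamarnik and Zadik [10] exhibit separated clusters of good solutions in random sparse regression. Enlarging the cardinality in order to gain tractability is studied in [3, 19, 21], and [3] achieves a factor of order $\kappa$. Liu and Barber [19] also show that continuous thresholding operators do not have their worst-case guarantee. In approximation theory, the discontinuity of best nonconvex approximation and the use of topology to limit continuous methods are classical [6, 15]. We know of no earlier determination of the cardinality that continuity requires.

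Our proofs use several known ideas: the perspective relaxation [9], gluing by partitions of unity [20], unbiased sparsification in Maurey's manner (see [21]), rounding along a concave potential [1], and the use of a generic linear objective to leave few fractional components [2]. The main tasks here are to perform the rounding continuously in the parameters and to identify the exact constant.

Section 2 fixes the problem and the notion of a continuous Pareto family. Section 3 proves a selection theorem for parametric systems of convex inequalities. Section 4 applies it to Pareto fronts and lower level sets. Section 5 contains the lower bounds, the comparison with stationarity and two applications. Section 6 records what remains open.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero components of $x$, and $\|x\|_H^2=x^THx$. The all-ones vector of any dimension is $e$, the canonical vectors are $e_i$, and $\mathbf 1_S$ is the indicator vector of $S$. Vector inequalities, strict or not, are componentwise. Finally, $\Delta=\{\lambda\in\mathbb R^r_+\mid e^T\lambda=1\}$.

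## 2 Problem statement

We consider the MOPCaC
$$
\begin{array}{ll}
\underset{x}{\text{minimize}} & F(x)=(f_1(x),\dots,f_r(x))^T\\
\text{subject to} & g(x)\le 0,\quad x\in P,\\
& \|x\|_0\le\alpha .
\end{array}\tag{1}
$$
Here $F:\mathbb R^n\to\mathbb R^r$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, $\alpha$ is a positive integer, and
$$P=\{x\in\mathbb R^n\mid Ax\le a,\quad x_j\ge0\ (j\in J),\quad |x_j|\le U_j\ (j=1,\dots,n)\},$$
with $J\subset\{1,\dots,n\}$ and $U_j\in(0,\infty]$. Affine equations are included as pairs of inequalities. We put
$$\rho=\operatorname{rank}A,\qquad X=\{x\in P\mid g(x)\le0\},\qquad \Omega_\beta=\{x\in X\mid\|x\|_0\le\beta\}.$$

**Definition 2.1** *Let $\kappa\ge1$. A continuously differentiable function $\varphi$ is $\kappa$-conditioned on $P$, with curvature vector $\mu\in\mathbb R^n_+$, if for all $x,z\in P$*
$$\frac12\sum_j\mu_j(x_j-z_j)^2\le\varphi(x)-\varphi(z)-\nabla\varphi(z)^T(x-z)\le\frac\kappa2\sum_j\mu_j(x_j-z_j)^2.\tag{2}$$

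When $\mu$ is a positive multiple of $e$, this is the usual bound on the condition number. Affine functions and separable convex quadratics are $1$-conditioned. Nonnegative combinations of $\kappa$-conditioned functions are $\kappa$-conditioned.

**Assumption 2.1** *The functions $f_i$ and $g_l$ are $\kappa$-conditioned on $P$, each with its own curvature vector. The set $\Omega_\alpha$ is nonempty, and each $f_i$ has bounded lower level sets on it. If $m>0$, some point of $P$, not necessarily sparse, satisfies $g(x)<0$.*

For $\lambda\in\Delta$, let
$$v(\lambda)=\min_{u\in\Omega_\alpha}\lambda^TF(u).$$
Under Assumption 2.1, each $f_i$ is bounded below on $\Omega_\alpha$. Since some $\lambda_i\ge1/r$, the minimization can be restricted to a compact set independent of $\lambda$. Hence the minimum is attained and $v$ is continuous.

**Definition 2.2** *Let $\varepsilon\ge0$ and let $x:\Delta\to X$ be continuous.*

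1. *The map $x$ is a Pareto simplex for (1), with tolerance $\varepsilon$, if for every $\lambda\in\Delta$ and $u\in\Omega_\alpha$ there is an index $i$ with $\lambda_i>0$ and $f_i(x(\lambda))\le f_i(u)+\varepsilon$.*
2. *It is a weighted Pareto simplex, with tolerance $\varepsilon$, if $\lambda^TF(x(\lambda))\le v(\lambda)+\varepsilon$ for every $\lambda\in\Delta$.*

*Its cardinality is $\max_\lambda\|x(\lambda)\|_0$. When no tolerance is mentioned, $\varepsilon=0$.*

The second property implies the first. The first involves no scalarization. It says that no feasible point of (1) strictly improves on $x(\lambda)$ in all the objectives that $\lambda$ takes into account.

We shall use four classical facts.

- **(F1)** If $Z_1,\dots,Z_r\subset\Delta$ are closed and every $\lambda\in\Delta$ belongs to some $Z_i$ with $\lambda_i>0$, then $\bigcap_iZ_i\ne\emptyset$ [16].
- **(F2)** Every open cover of a subset of $\mathbb R^d$ has a subordinate, locally finite partition of unity in which at most $d+1$ functions are nonzero at each point [8].
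- **(F3)** If $\{\xi\mid B\xi\le b\}$ is nonempty, the distance from a point $\xi'$ to it is at most a constant times $\|(B\xi'-b)_+\|$. The constant depends only on $B$ [14].
- **(F4)** A finite union of closed convex polyhedra in $\mathbb R^n$ is a retract of an open neighborhood [7, Section IV.8].

A Pareto simplex automatically covers the whole front.

**Lemma 2.1** *If $x$ is a Pareto simplex with tolerance $\varepsilon$, then for every $u\in\Omega_\alpha$ there is $\lambda\in\Delta$ with $F(x(\lambda))\le F(u)+\varepsilon e$.*

*Proof.* Apply (F1) to $Z_i=\{\lambda\mid f_i(x(\lambda))\le f_i(u)+\varepsilon\}$. ■

The relaxed problem of [4, 11] replaces $\|x\|_0\le\alpha$ by the conditions $0\le y\le e$, $e^Ty\ge n-\alpha$ and $x_jy_j=0$ for all $j$. We work with $p=e-y$ and replace the last equations by the perspective term of [9]. Let
$$\mathcal R=\{(z,p)\in P\times[0,1]^n\mid |z_j|\le p_jU_j\text{ for all }j\},$$
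where $0\cdot\infty=0$. For $\varphi$ as in Definition 2.1, and with the convention $0/0=0$, put
$$\widehat\varphi(z,p)=\varphi(z)+\frac12\sum_j\mu_j\Big(\frac{z_j^2}{p_j}-z_j^2\Big).\tag{3}$$
The set $\mathcal R$ is convex. So is the function $\widehat\varphi$, because $z_j^2/p_j$ is convex and, by (2), so is $\varphi(z)-\frac12\sum_j\mu_jz_j^2$. If $u\in P$ vanishes outside $S$, then $(u,\mathbf 1_S)\in\mathcal R$ and $\widehat\varphi(u,\mathbf 1_S)=\varphi(u)$.

The two sides of (2) are linked by the function
$$q(t)=\frac{\kappa t}{1+(\kappa-1)t},\qquad t\ge0.$$
It is increasing, concave and subadditive, and $q(t)\le\kappa t$. For $0<t\le1$,
$$t\le q(t)\le1,\qquad \kappa\Big(\frac1{q(t)}-1\Big)=\frac1t-1.\tag{4}$$
If $t_1,\dots,t_N\ge0$ have sum $1$, concavity gives
$$\sum_kq(t_k)\le Nq(1/N)=c_N.\tag{5}$$

## 3 Continuous sparse solutions of parametric systems

Throughout this section, $T$ is an arbitrary subset of $\mathbb R^d$.

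### 3.1 A parametric rounding lemma

A box cut by $R$ linear equations, if nonempty, contains a point with at most $R$ components strictly between their bounds. The next lemma makes such a choice continuous, up to an arbitrarily small error. The cost is one further component per parameter.

**Lemma 3.1** *Let $B$ be a fixed matrix of rank at most $\rho$, let $\zeta:T\to(0,\infty)^\ell$ be continuous, and put*
$$Q(\tau)=\{\xi\in\mathbb R^\ell\mid 0\le\xi\le\zeta(\tau),\ B\xi\le a\}.$$
*Let $\xi^0(\tau)\in Q(\tau)$, $C(\tau)\in\mathbb R^{R\times\ell}$ and $\delta(\tau)>0$ depend continuously on $\tau\in T$. Then there is a continuous selection $\xi(\tau)\in Q(\tau)$ such that, for every $\tau$,*

1. *$\|C(\tau)(\xi(\tau)-\xi^0(\tau))\|<\delta(\tau)$;*
2. *at most $R+d+\rho$ indices $j$ satisfy $0<\xi_j(\tau)<\zeta_j(\tau)$.*

*Proof.* If $\ell\le R+d+\rho$, take $\xi=\xi^0$. Otherwise, use a locally Lipschitz partition of unity to find a locally Lipschitz $\widetilde C$ with $\|\widetilde C-C\|\,\|\zeta\|<\delta/2$ on $T$. The diameter of $Q(\tau)$ is at most $\|\zeta(\tau)\|$. After halving $\delta$, we may therefore assume that $C$ itself is locally Lipschitz.

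Let $W$ be the row space of $B$. For an index set $I$ with $|I|=R+d+\rho+1$, consider
$$E_I=\{(C(\tau)^T\nu+w)_I\mid\tau\in T,\ \nu\in\mathbb R^R,\ w\in W\}.$$
This is a locally Lipschitz image of a subset of a space of dimension at most $R+d+\rho$. It therefore has measure zero in $\mathbb R^I$. Fix $\gamma\in\mathbb R^\ell$ with $\|\gamma\|\le1$ and $-\gamma_I\notin E_I$ for all such $I$.

Omitting the argument $\tau$, define
$$M=\frac{2\|\zeta\|+\|\zeta\|^2+1}{\delta^2},\qquad
\Gamma=\min_I\ \min_{\|\nu\|\le M\delta}\operatorname{dist}\big((\gamma+C^T\nu)_I,W_I\big),\qquad
\eta=\min\Big\{1,\frac{\Gamma}{2\|\zeta\|}\Big\},$$
where $W_I=\{w_I\mid w\in W\}$. These functions are continuous on $T$. They are positive by the choice of $\gamma$ and the compactness of the ball in $\nu$.

Let $\xi(\tau)$ be the unique minimizer over $Q(\tau)$ of
$$\gamma^T\xi+\frac\eta2\|\xi\|^2+\frac M2\|C(\xi-\xi^0)\|^2.\tag{6}$$
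To prove continuity, let $\tau_k\to\tau$. The sequence $\xi(\tau_k)$ is bounded and its cluster points lie in $Q(\tau)$. By (F3), every point of $Q(\tau)$ is a limit of points of $Q(\tau_k)$. Each cluster point thus minimizes (6) at $\tau$, and so equals $\xi(\tau)$.

Comparing the values of (6) at $\xi$ and $\xi^0$ gives
$$M\|C(\xi-\xi^0)\|^2\le2\|\zeta\|+\|\zeta\|^2<M\delta^2,$$
which is item 1. In particular, $\nu=MC(\xi-\xi^0)$ has norm at most $M\delta$.

Suppose that item 2 fails, and let $I$ consist of $R+d+\rho+1$ indices at which neither bound is active. The constraints are linear, so the Karush-Kuhn-Tucker conditions hold. They provide $w\in W$ with $(\gamma+\eta\xi+C^T\nu+w)_I=0$. Hence $\Gamma\le\eta\|\xi\|\le\Gamma/2$, a contradiction. ■

### 3.2 From the convex relaxation to sparse points

We call functions $\varphi_1,\dots,\varphi_s:T\times\mathbb R^n\to\mathbb R$ a *$\kappa$-conditioned system* if two conditions hold. First, $\varphi_i$ and $\nabla_x\varphi_i$ are jointly continuous. Second, each $\varphi_i(\tau,\cdot)$ is $\kappa$-conditioned on $P$, with a curvature vector $\mu^i(\tau)$ that is continuous in $\tau$. We write $\varphi=(\varphi_1,\dots,\varphi_s)^T$ and define $\widehat\varphi_i(\tau,z,p)$ by (3).

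**Proposition 3.1** *Consider a $\kappa$-conditioned system and an integer $K\ge0$. Let $(z,p):T\to\mathcal R$ be continuous and satisfy*
$$p(\tau)>0,\qquad \widehat\varphi(\tau,z(\tau),p(\tau))<0,\qquad \sum_jq(p_j(\tau))<K+1$$
*for all $\tau$. Then there is a continuous $x:T\to P$ such that, for all $\tau$,*
$$\varphi(\tau,x(\tau))<0,\qquad\|x(\tau)\|_0\le K+s+d+\rho+1.$$

*Proof.* We omit the argument $\tau$. Let $2\delta$ be the least of the positive numbers $-\widehat\varphi_i(z,p)$ and $K+1-\sum_jq(p_j)$. Choose a continuous function $\theta>0$ with $\theta\le\min_jU_j$ and $\frac\kappa2\theta^2\sum_j\mu^i_j\le\delta$ for all $i$. Put
$$\zeta_j=\max\Big\{\frac{|z_j|}{q(p_j)},\ \theta\Big\}.$$
By (4) and the definition of $\mathcal R$,
$$|z_j|\le\zeta_j\le U_j,\qquad\frac{|z_j|}{\zeta_j}\le q(p_j),\qquad
\kappa\big(\zeta_j|z_j|-z_j^2\big)\le\frac{z_j^2}{p_j}-z_j^2+\kappa\theta^2.\tag{7}$$
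For the last inequality, use the identity in (4) if $\zeta_j=|z_j|/q(p_j)$, and use $|z_j|\le\theta$ otherwise.

Introduce variables $\xi=(\xi^+,\xi^-)$, where $\xi_j^-$ is absent, and read as zero, for $j\in J$. Write $x=\xi^+-\xi^-$, and let $Q$ be given by $0\le\xi_j^\pm\le\zeta_j$ and $Ax\le a$. For $\xi\in Q$ we have $x\in P$ and
$$x_j^2\le\zeta_j(\xi_j^++\xi_j^-).\tag{8}$$
Define the following $s+1$ affine functions of $\xi$:
$$\ell_0(\xi)=\sum_j\frac{\xi_j^++\xi_j^-}{\zeta_j},$$
$$\ell_i(\xi)=\varphi_i(z)+\nabla\varphi_i(z)^T(x-z)+\frac\kappa2\sum_j\mu^i_j\Big(\zeta_j(\xi_j^++\xi_j^-)-2z_jx_j+z_j^2\Big).$$
Their coefficients are continuous in $\tau$. By (2) and (8), $\varphi_i(x)\le\ell_i(\xi)$ on $Q$.

Let $\xi^0\in Q$ consist of the positive and negative parts of $z$. From (7),
$$\ell_0(\xi^0)\le K+1-2\delta,\qquad \ell_i(\xi^0)\le\widehat\varphi_i(z,p)+\delta\le-\delta\quad(i\ge1).$$
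Apply Lemma 3.1, taking the gradients of $\ell_0,\dots,\ell_s$ as the rows of $C$. The resulting continuous $\xi$ satisfies $\ell_i(\xi)<0$ for $i\ge1$, so $\varphi(x)<0$. It also satisfies $\ell_0(\xi)<K+1$, so at most $K$ components of $\xi$ are at their upper bounds. At most $s+1+d+\rho$ other components are nonzero. Since $\|x\|_0\le\|\xi\|_0$, the proof is complete. ■

**Theorem 3.1** *Consider a $\kappa$-conditioned system on $T\subset\mathbb R^d$. Suppose that, for every $\tau\in T$, the inequalities $\varphi(\tau,x)\le0$ satisfy both of the following conditions:*

1. *they have a solution in $P$ with at most $\alpha$ nonzero components;*
2. *they have a strict solution in $P$, or exactly one solution in $P$.*

*Then there is a continuous $x:T\to P$ such that, for every $\tau$,*
$$\varphi(\tau,x(\tau))\le0,\qquad\|x(\tau)\|_0\le\lfloor c_{d+1}\alpha\rfloor+s+d+\rho+1.$$

*Proof.* Put $K=\lfloor c_{d+1}\alpha\rfloor$ and choose $\eta\in(0,1)$ with $c_{d+1}\alpha+\kappa n\eta<K+1$. Let $T_0$ be the relatively open set of parameters for which a strict solution exists.

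Given $\tau\in T_0$, take a solution $u$ whose support $S$ has at most $\alpha$ elements, and take a strict solution $w$. By convexity, the pair
$$(1-\eta)(u,\mathbf 1_S)+\eta(w,e)\in\mathcal R$$
makes every $\widehat\varphi_i$ negative at $\tau$. The same pair does so on a neighborhood of $\tau$.

Apply (F2) to these neighborhoods. We obtain a partition of unity $(t_k)$ on $T_0$, with associated pairs $(z^k,p^k)$ and supports $S_k$. Define
$$(z(\tau),p(\tau))=\sum_kt_k(\tau)(z^k,p^k).$$
This map is continuous, $p\ge\eta e$, and $\widehat\varphi(\tau,z(\tau),p(\tau))<0$ by convexity. Moreover, $p_j\le\eta+\sum_{k:\,j\in S_k}t_k$. Subadditivity of $q$ and (5) give
$$\sum_jq(p_j)\le\kappa n\eta+\alpha\sum_kq(t_k)\le\kappa n\eta+c_{d+1}\alpha<K+1.$$
Proposition 3.1 now provides $x$ on $T_0$.

For $\tau\notin T_0$, let $x(\tau)$ be the unique solution, which is $\alpha$-sparse by item 1. It remains to prove continuity at such a $\tau$. Suppose that $\tau_k\to\tau$ and $\|x(\tau_k)-x(\tau)\|\ge\vartheta>0$. Let $x'_k$ be the point at distance $\vartheta$ from $x(\tau)$ on the segment to $x(\tau_k)$. Convexity gives
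$$\varphi_i(\tau_k,x'_k)\le\max\{0,\varphi_i(\tau_k,x(\tau))\}\longrightarrow0.$$
Any cluster point of $(x_k')$ is then a second solution at $\tau$, a contradiction. ■

## 4 Pareto simplices and lower level sets

### 4.1 Existence of sparse Pareto simplices

The following is our main result.

**Theorem 4.1** *Let Assumption 2.1 hold. For every $\varepsilon>0$, problem (1) has a weighted Pareto simplex with tolerance $\varepsilon$ and cardinality at most*
$$\beta=\Big\lfloor\frac{\kappa r}{\kappa+r-1}\,\alpha\Big\rfloor+r+m+\rho+1.$$
*One can take $\varepsilon=0$ if no function $\lambda^TF$, $\lambda\in\Delta$, has two minimizers on $X$. In particular, one can do so if the objectives are strictly convex.*

*Proof.* Identify $\Delta$ with a subset of $\mathbb R^{r-1}$, and consider the $\kappa$-conditioned system of $m+1$ inequalities
$$\lambda^TF(x)-v(\lambda)-\varepsilon\le0,\qquad g(x)\le0.$$
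Item 1 of Theorem 3.1 holds because $v(\lambda)$ is attained.

Suppose that some point of $X$ satisfies the first inequality strictly. Moving it slightly towards a point of $P$ with $g<0$ produces a strict solution. If there is no such point, then $\varepsilon=0$, and the solutions are the minimizers of $\lambda^TF$ on $X$. By hypothesis there is only one. Thus item 2 holds, and Theorem 3.1 applies with $d=r-1$ and $s=m+1$. ■

Weighted sums generally miss some Pareto optimal solutions of the nonconvex problem (1). By Lemma 2.1, the continuous family of Theorem 4.1 weakly dominates those solutions as well, up to its tolerance. One can also use the desired objective values themselves as parameters.

**Corollary 4.1** *Let Assumption 2.1 hold and let the objectives be strictly convex. There is a continuous map $x:F(\Omega_\alpha)+\mathbb R^r_+\to X$ such that, for all $b$ in its domain,*
$$F(x(b))\le b,\qquad\|x(b)\|_0\le\lfloor c_r\alpha\rfloor+2r+m+\rho.$$

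*Proof.* Let $\sigma(b)=\min_{u\in\Omega_\alpha}\max_i(f_i(u)-b_i)$. This function is Lipschitz, and $\sigma(b+te)=\sigma(b)-t$. For $\tau\in\mathbb R^{r-1}\times\{0\}$, consider the system
$$F(x)\le\tau+\sigma(\tau)e,\qquad g(x)\le0.$$
It has an $\alpha$-sparse solution. If it has two solutions, their midpoint satisfies the first $r$ inequalities strictly, and a strict solution is obtained as in the preceding proof. Hence Theorem 3.1 applies with $d=r-1$ and $s=r+m$.

Evaluate the resulting selection at $\tau=b-b_re$. For $b\in F(\Omega_\alpha)+\mathbb R^r_+$ we have $\sigma(b)\le0$, so $\tau+\sigma(\tau)e=b+\sigma(b)e\le b$. ■

**Remark 4.1** *If $m=0$ and $\varepsilon>0$, one may take $w=u$ in the proof of Theorem 3.1. Then $z(\lambda)$ has at most $r\alpha$ nonzero components, and Theorem 4.1 needs (2) only for points with at most $\max\{r\alpha,\beta\}$ nonzero components. In this case $\kappa$ may be a restricted condition number.*

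### 4.2 Lower level sets: Linear case

For $b\in\mathbb R^r$, let
$$L_\beta(b)=\{x\in\Omega_\beta\mid F(x)<b\}.$$
By convexity, $L_\alpha(b)$ contracts inside $L_{2\alpha}(b)$ along segments. The next theorem replaces the factor $2$ by $c_2$.

**Theorem 4.2** *Let $m=0$ and let the objectives be $\kappa$-conditioned on $P$. For every $b\in\mathbb R^r$ and $k\ge0$, each continuous map $u:S^k\to L_\alpha(b)$ is homotopic to a constant in $L_\beta(b)$, where*
$$\beta=\Big\lfloor\frac{2\kappa}{\kappa+1}\,\alpha\Big\rfloor+k+r+\rho+3.$$
*In particular, for $k=0$, any two points of $L_\alpha(b)$ are joined by a path in $L_\beta(b)$.*

*Proof.* By (F4), there is a retraction from an open neighborhood of $\Omega_\beta$ onto $\Omega_\beta$. By compactness, there is $\vartheta>0$ such that this retraction is defined on the $\vartheta$-neighborhood of $u(S^k)$ and maps it into $L_\beta(b)$. Retracting segments shows that any map $S^k\to L_\beta(b)$ at distance less than $\vartheta$ from $u$ is homotopic to $u$ in $L_\beta(b)$. It therefore suffices to construct a map from the unit ball $T\subset\mathbb R^{k+1}$ into $L_\beta(b)$ whose boundary values are this close to $u$.

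Take $0<\eta\le\min_jU_j$. For $w\in P$, put $\pi_j(w)=\min\{1,\eta+|w_j|/\eta\}$. The map $\pi$ is continuous and positive, and
$$(w,\pi(w))\in\mathcal R,\qquad\pi(w)\le\eta e+\mathbf 1_{\operatorname{supp}w},\qquad\frac{w_j^2}{\pi_j(w)}-w_j^2\le\eta^2.\tag{9}$$
Fix $u^*\in u(S^k)$. For $\tau=t\omega$, with $t\in[0,1]$ and $\omega\in S^k$, define
$$(z(\tau),p(\tau))=t\big(u(\omega),\pi(u(\omega))\big)+(1-t)\big(u^*,\pi(u^*)\big).$$
Consider the $\kappa$-conditioned system formed by $\varphi_i=f_i-b_i$, $i=1,\dots,r$, and by
$$\varphi_{r+1}(\tau,x)=\|x-z(\tau)\|^2-\sum_j\Big(\frac{z_j(\tau)^2}{p_j(\tau)}-z_j(\tau)^2\Big)-\eta^2,$$
the last function having curvature vector $2e$.

Along $(z,p)$ we have $\widehat\varphi_{r+1}=-\eta^2$. If $\eta$ is small, then $\widehat\varphi_i<0$ for $i\le r$, by (9), compactness and convexity. Also, for small $\eta$,
$$\sum_jq(p_j)\le\kappa n\eta+\alpha\big(q(t)+q(1-t)\big)<\lfloor c_2\alpha\rfloor+1.$$
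Proposition 3.1, with $s=r+1$ and $d=k+1$, gives a continuous $x:T\to L_\beta(b)$ with $\varphi_{r+1}(\tau,x(\tau))<0$. On $S^k$, this inequality and (9) give $\|x-u\|^2<(n+1)\eta^2$, which is less than $\vartheta^2$ for small $\eta$. ■

## 5 Optimality of the bounds and the role of stationarity

In the lower bounds there are no constraints other than the cardinality constraint. They rest on one quadratic function.

Let $N\ge2$ and $h\ge1$ be integers, and write $c=c_N$. Divide the coordinates of $\mathbb R^{Nh}$ into $N$ blocks of size $h$, with indicator vectors $u_1,\dots,u_N$. Let $V$ be the matrix with columns $u_k-e/N$, and let $\Pi$ be the orthogonal projection onto its range. Then
$$Ve=0,\qquad V^Te=0,\qquad V^Tu_k=h(e_k-e/N),\qquad\|Vw\|^2\le h\|w\|^2.$$
Put $H=\kappa I-(\kappa-1)\Pi$, whose eigenvalues lie in $[1,\kappa]$. For $w\in\mathbb R^N$, define
$$f(x)=\|x-e/c\|_H^2,\qquad G(x,w)=\|x-e/c-Vw\|_H^2=f(x)-2w^TV^Tx+\|Vw\|^2.$$
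Since $1/c-1/N=(N-1)/(\kappa N)$, all the points $u_k$ have the same value
$$f^*=f(u_k)=\frac{h(N-1)}N+\frac{h(N-1)^2}{\kappa N}=\frac{h(N-1)}c=\frac{\kappa h(N-c)}{c^2}.$$
If $V^Tx=0$, then $f(x)=\kappa\|x-e/c\|^2$, and each zero component of $x$ contributes $\kappa/c^2$. Therefore
$$V^Tx=0,\quad f(x)\le f^*+\varepsilon\qquad\Longrightarrow\qquad\|x\|_0\ge ch-\varepsilon c^2/\kappa.\tag{10}$$

The next lemma forces a continuous family through such a point. We write $w^\perp=w-(e^Tw/N)e$ and take $N=r$.

**Lemma 5.1** *Let $0\le\varepsilon\le1$, and let $x:\Delta\to\mathbb R^{rh}$ and $w:\Delta\to\mathbb R^r$ be continuous. Suppose that*

1. *$G(x(\lambda),w(\lambda))\le G(u_k,w(\lambda))+\varepsilon$ for all $k$ and $\lambda$;*
2. *$w_k^\perp(\lambda)\le-r^2$ whenever $\lambda_k=0$.*

*Then $\|x(\lambda)\|_0\ge c_rh-\varepsilon c_r^2/\kappa$ for some $\lambda\in\Delta$.*

*Proof.* Item 1 is equivalent to
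$$f(x)-2(w^\perp)^TV^Tx\le f^*+\varepsilon-2h\max_kw_k^\perp.\tag{11}$$
On the relative boundary $\partial\Delta$, item 2 gives $\max_kw_k^\perp\ge r^2/(r-1)>r$. Since $f\ge0$ and $f^*+\varepsilon\le hr$, it follows that $(w^\perp)^TV^Tx>0$ there.

The three maps $\lambda-e/r$, $w^\perp(\lambda)$ and $V^Tx(\lambda)$ take values in the hyperplane $e^\perp$. On $\partial\Delta$, the segment between the first two avoids $0$, because both have a negative $k$th component when $\lambda_k=0$. The segment between the last two avoids $0$, because their inner product is positive. The three maps are thus homotopic as maps $\partial\Delta\to e^\perp\setminus\{0\}$.

By Brouwer's no-retraction theorem, the first map is not homotopic to a constant. Hence $V^Tx(\lambda)=0$ for some $\lambda\in\Delta$. Since $\max_kw_k^\perp\ge0$, inequality (11) gives $f(x(\lambda))\le f^*+\varepsilon$ at this point, and (10) applies. ■

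**Theorem 5.1** *Let $\kappa\ge1$, $r\ge2$ and $\alpha\ge1$. For each statement below there is an instance of (1) with $X=\mathbb R^n$, whose objectives are quadratics with a common positive definite Hessian of condition number at most $\kappa$, for which the statement holds. Statements 1–3 remain true for all sufficiently small positive tolerances.*

1. *Every weighted Pareto simplex has cardinality at least $\lceil c_r\alpha\rceil$.*
2. *Every weighted Pareto simplex has cardinality at least $\alpha+r-1$.*
3. *Provided that $\kappa>1$ and $\alpha>r$, every Pareto simplex, weighted or not, has cardinality at least $\lceil c_r(\alpha-r)\rceil$.*
4. *For some $b$, there are two points of $L_\alpha(b)$ that are not joined by a path in $L_\beta(b)$ for any integer $\beta<\lceil c_2\alpha\rceil$.*

*Proof.* We repeatedly use that an integer greater than $\lceil t\rceil-1$ is at least $\lceil t\rceil$. This absorbs small tolerances.

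1. Take $N=r$, $h=\alpha$ and $f_i(x)=G(x,r^3e_i)$. Then $\lambda^TF(x)-G(x,r^3\lambda)$ does not depend on $x$. Since $u_k\in\Omega_\alpha$, a weighted Pareto simplex satisfies the hypotheses of Lemma 5.1 with $w(\lambda)=r^3\lambda$.

2. Write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{\alpha-1}$, and take $f_i(x)=\|x'-e_i\|^2+\|x''-2e\|^2$. Let the tolerance be $\varepsilon<1/r^2$. Comparison with $(\lambda_ke_k,2e)$, where $\lambda_k$ is a largest component of $\lambda$, gives
$$\|x'(\lambda)-\lambda\|^2+\|x''(\lambda)-2e\|^2\le\|\lambda\|^2-\frac1{r^2}+\varepsilon<1.$$
Thus no component of $x''(\lambda)$ vanishes, and $\lambda^Tx'(\lambda)\ge\vartheta$, where $\vartheta=(r^{-2}-\varepsilon)/2>0$. By (F1), the sets $\{\lambda\mid x_i'(\lambda)\ge\vartheta\}$ have a common point. At that point all $\alpha+r-1$ components are nonzero.

3. Take $N=r$ and $h=\alpha-r$. Choose $\kappa'\in[1,\kappa)$ so close to $\kappa$ that
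$$\frac{\kappa'r}{\kappa'+r-1}\,h>\lceil c_rh\rceil-1,$$
and construct $f$ and $G$ with $\kappa'$ in place of $\kappa$. In the variables $(x,\omega)\in\mathbb R^{rh}\times\mathbb R^r$, define
$$f_i(x,\omega)=G(x,\sigma\omega)+\|\omega-\Lambda e_i\|^2.$$
For $\sigma=0$, the common Hessian has condition number at most $\kappa'$. Fix $\sigma>0$ so small that the condition number is at most $\kappa$ and $\sigma^2h\le1/(8r^2)$. Then fix $\Lambda$ so large that $f(0)+1\le\Lambda^2/(8r^2)$ and $\sigma\Lambda\ge2r^3$.

   Let $(x(\lambda),\omega(\lambda))$ be a Pareto simplex with tolerance $\varepsilon\le1$. Comparison with the $\alpha$-sparse points $(u_k,\omega(\lambda))$ gives item 1 of Lemma 5.1 for $w=\sigma\omega$.

   Suppose now that $\lambda_k=0$. Let $\omega'$ be the projection of $\omega=\omega(\lambda)$ onto $\operatorname{conv}\{\Lambda e_i\mid i\ne k\}$. For all $i\ne k$,
$$\|\omega-\Lambda e_i\|^2\ge\|\omega'-\Lambda e_i\|^2+\|\omega-\omega'\|^2.$$
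Apply Definition 2.2 to the $\alpha$-sparse point $(0,\omega')$. The index it provides differs from $k$, and $G\ge0$, so
$$\|\omega-\omega'\|^2\le G(0,\sigma\omega')+1\le f(0)+1+\sigma^2h\Lambda^2\le\frac{\Lambda^2}{4r^2}.$$
Since $(\omega')_k^\perp=-\Lambda/r$, we obtain $w_k^\perp\le-\sigma\Lambda/(2r)\le-r^2$. Lemma 5.1, applied with $\kappa'$, proves the claim.

4. Take $N=2$ and $h=\alpha$, let every objective equal $f$, and put $b=(f^*+\varepsilon)e$ with $\varepsilon>0$ small. The vector $V^Tx$ lies on a line through the origin and takes opposite values at $u_1$ and $u_2$. Every path between these two points therefore meets $V^Tx=0$, and (10) applies. ■

For $X=\mathbb R^n$ and strongly convex objectives, the least cardinality of a weighted Pareto simplex thus lies, in the worst case, between
$$\max\{\lceil c_r\alpha\rceil,\ \alpha+r-1\}\qquad\text{and}\qquad\lfloor c_r\alpha\rfloor+r+1.$$
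In particular, it has order $\min\{\kappa,r\}\,\alpha+r$, with absolute constants.

A continuation method would try to build the family out of stationary points. When $X=\mathbb R^n$, a point $x$ is weak CaC-M-stationary in the sense of [11, Definition 3.1] exactly when, for some $\lambda\in\Delta$, the gradient of $\lambda^TF$ at $x$ vanishes on the support of $x$. This is the weakest of the stationarity conditions in [11]. The next example shows that it cannot be added to the conclusion of Theorem 4.1.

**Example 5.1** *Let $X=\mathbb R^n$, $\alpha=1$ and*
$$f_1(x)=\sum_{j=1}^n\big(6^jx_j^2-2x_j\big),\qquad f_2(x)=\sum_{j=1}^n\big(6^{-j}x_j^2-2x_j\big).$$
*There is a Pareto simplex of cardinality at most $4$. Every Pareto simplex consisting of weak CaC-M-stationary points has cardinality $n$.*

Both objectives are strictly convex and $1$-conditioned in the sense of Definition 2.1, so the first claim follows from Theorem 4.1.

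Each nonzero component of a weak CaC-M-stationary point has the form $1/(\lambda_16^j+\lambda_26^{-j})$, and is at least $6^{-n}$. A continuous family of such points on $\Delta$ therefore has constant support. Suppose that this support omits $j$. With $t=6^j+6^{-j}$,
$$6^{-j}f_1(x)+6^jf_2(x)=\sum_l\Big((6^{l-j}+6^{j-l})x_l^2-2tx_l\Big).$$
This function equals $-t^2/2$ at $u=(t/2)e_j$. Whenever $x_j=0$, it is greater than $-2t^2\sum_{k\ge1}6^{-k}=-2t^2/5$. Hence no member of the family weakly dominates $u$, contrary to Lemma 2.1.

We close the section with two applications. The first is the mean-variance problem [11, (29)], with a positive definite covariance matrix and a unique asset of largest expected return. Here $r=2$, $m=0$ and $\rho=1$, and $\kappa$ can be taken to be the condition number of the correlation matrix. Theorem 4.1 gives a continuous curve of long-only, fully invested portfolios with at most
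$$\Big\lfloor\frac{2\kappa}{\kappa+1}\,\alpha\Big\rfloor+4$$
assets each. Every portfolio of at most $\alpha$ assets is weakly dominated by a point of the curve, and none strictly dominates a point of the curve. For uncorrelated assets, $\alpha+4$ assets suffice, however large the market is.

The second application is subset selection in regression. The objectives in Theorem 5.1(1) have the form $\|H^{1/2}x-b_i\|^2$. Up to a constant, their weighted sum is the squared residual for the response $\sum_i\lambda_ib_i$. Consider, for this design, any estimator that is continuous in the response and always fits at least as well as the best subset of size $\alpha$. It must sometimes use $\lceil c_r\alpha\rceil$ variables, and $c_r\to\kappa$ as $r\to\infty$. A factor of order $\kappa$, as attained algorithmically in [3], is therefore unavoidable in the worst case for continuous estimators, whatever their running time.

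## 6 Conclusions and Final Remarks

For MOPCaC with $\kappa$-conditioned convex data, the worst-case price of continuity is the factor $\kappa r/(\kappa+r-1)$ in the cardinality bound. No objective value is lost when the weighted sums have unique minimizers, and an arbitrarily small loss suffices otherwise. The upper and lower bounds come from the same configuration. On a parameter space of dimension $r-1$, one can arrange that at most $r$ supports meet, and one cannot always avoid $r$ of them meeting with equal weights. At such a point, a fraction $q(1/r)$ of each support suffices, and may be needed.

Several questions remain open. The additive term in Theorem 4.1 is determined only up to the gap displayed after Theorem 5.1. The factor in Theorem 4.2 is shown to be optimal only for $k=0$. Our constructions take solutions of scalar cardinality-constrained problems as input, and we give neither a running-time bound nor a modulus of continuity. It would be useful to know how the best Lipschitz constant of a Pareto simplex decreases as its cardinality grows beyond $c_r\alpha$.
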